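# Lipschitz Embeddings into Banach Lattices without $c_0$ Need Not Linearize

Claude

*Autonomous unpublished manuscript*

A bi-Lipschitz embedding of a Banach space into an order complete Banach lattice has a subgradient which is a linear embedding, provided it is strictly compactly lipschitzian at one point. We show that without compactness there may be no linear embedding at all, even when the lattice does not contain $c_0$. For $1<p<\infty$ we embed $\ell_p$ bi-Lipschitzly into a separable Banach lattice all of whose infinite-dimensional closed subspaces contain $\ell_1$. If moreover $p\ne2$, we also embed it into a Banach lattice of cotype $\max(p,2)$ with no linear copy of $\ell_p$. For $1\le p<\infty$, a bi-Lipschitz copy of $\ell_p$ thus forces a linear copy in all lattices without $c_0$ exactly when $p=1$, and in all lattices of finite cotype exactly when $p=1$ or $2$.

## INTRODUCTION

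A Lipschitz mapping between Banach spaces may have no point of differentiability. In [17] Thibault attaches linear operators to a nonsmooth mapping by means of two substitutes for Rademacher's theorem. One is a compactness condition on the difference quotients. The other is the order of the range, an order complete vector lattice, which gives the mapping an epigraph and hence a subdifferential. This paper asks whether the second can do the work of the first.

A test which does not depend on the definition of subgradient is the following. *If a separable Banach space $E$ embeds bi-Lipschitzly into $F$, does it embed linearly into $F$?* The answer is yes if $F$ has the Radon–Nikodým property, since a Gâteaux derivative is then available (Aronszajn, Christensen, Mankiewicz; see [4, Chapters 6 and 7]). Heinrich and Mankiewicz [8] proved the same for dual spaces $F$, and the case $F=L^1$ follows. The answer is no for $F=c_0$, into which Aharoni [1] embedded every separable metric space.

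Recently it was shown that Lipschitz equivalent separable spaces need not be isomorphic [13], and that a space without $c_0$ can contain every separable metric space bi-Lipschitzly [14]. The latter space cannot have finite cotype. Nor can it be a lattice, for it follows from the work of Kalton [9] that a Banach lattice with a bi-Lipschitz copy of $c_0$ has a linear one.

This leaves the Banach lattices which do not contain $c_0$. They are order complete, they are complemented in their biduals, and every Lipschitz mapping into one of them has subgradients everywhere. We prove that the answer is nevertheless negative for them. Hilbert space $\ell_2$, and every $\ell_p$ with $1<p<\infty$, embeds bi-Lipschitzly into such a lattice which has no infinite-dimensional reflexive subspace. If moreover $p\neq2$, it also embeds into a lattice of the best possible cotype, $\max(p,2)$, which does not contain $\ell_p$. In particular the Heinrich–Mankiewicz theorem does not extend to spaces complemented in their biduals. We know of no earlier counterexample with separable domain whose range has finite cotype or is a lattice without $c_0$.

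Two of our tools come from the linear theory. The martingale of Section 2 is a version of one of Bourgain and Rosenthal [5], which rests on Roberts' needle points (see [10]); Talagrand [16] constructed Banach lattices in the same spirit. The norm of Section 3 is of Davis–Figiel–Johnson–Pełczyński type [7], and we study its subspaces by a thinness argument, as in Neidinger [15] and Argyros and Felouzis [3]. Our main step is to arrange the secants of an embedding of $\ell_p$ so that they generate a thin set.

Section 1 collects the positive results, which follow from standard arguments. Sections 2 and 3 construct the lattices. Section 4 embeds $\ell_p$, and also gives one lattice without $c_0$ into which all compact metric spaces embed.

## 1. SUBGRADIENTS AND LINEAR EMBEDDINGS

All spaces are real. A mapping $f$ from a metric space into a Banach space is a *Lipschitz embedding* if, for some $a,b>0$,
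$$a\,d(x,y)\le\|f(x)-f(y)\|\le b\,d(x,y)\qquad\text{for all }x,y. \tag{1}$$
Its *distortion* is the least possible $b/a$. We say that $F$ *contains* $E$ if a closed linear subspace of $F$ is isomorphic to $E$. The conjugate of an exponent $p$ is written $p'$.

A *KB-space* is a Banach lattice which does not contain $c_0$. It is order complete, its norm is order continuous, and it is the range of a positive contractive projection on its bidual [12, Section 1.c]. A lattice norm is *$q$-concave* with constant $M$ if
$$\Big(\sum\|g^l\|^q\Big)^{1/q}\le M\Big\|\Big(\sum|g^l|^q\Big)^{1/q}\Big\|$$
for all finite families, and *$q$-convex* if the reverse estimate holds. A Banach lattice of finite cotype is a KB-space and is $q$-concave for some $q<\infty$. A $q$-concave lattice with $2\le q<\infty$ has cotype $q$ [12, Section 1.f].

**1.1. DEFINITIONS** (Thibault [17]). Let $f$ map a Banach space $E$ into an order complete Banach lattice $F$. Let $T(f;\bar x)$ be the Clarke tangent cone at $(\bar x,f(\bar x))$ to $\{(x,y)\mid y\ge f(x)\}$. The *subdifferential* is
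$$\partial f(\bar x)=\{T\in L(E,F)\mid Tv\le l\ \text{ for all }(v,l)\in T(f;\bar x)\}.$$
Put $q_f(t,x;v)=t^{-1}[f(x+tv)-f(x)]$. Of mappings which are *strictly compactly lipschitzian* at $\bar x$ we use only the following property, recorded after Definition 2.3 of [17]: for every $v$, every net $q_f(t_i,x_i;v)$ with $t_i\to0^+$ and $x_i\to\bar x$ has a norm convergent subnet.

The proof of the next proposition adapts an argument of Lindenstrauss [11]. The space $E$ need not be separable.

**1.2. PROPOSITION.** *Let $E$ and $F$ be as in 1.1, let $f:E\to F$ be Lipschitz, and let $\bar x\in E$.*

(i) *If $F$ is a KB-space, then $\partial f(\bar x)\ne\varnothing$.*

(ii) *If $f$ satisfies* (1) *and is strictly compactly lipschitzian at $\bar x$, then some $T\in\partial f(\bar x)$ satisfies* (1).

*Proof.* Let $L\subset E$ and $L'\subset F^*$ be finite and let $\varepsilon>0$. Rademacher's theorem on $\bar x+\operatorname{span}L$ gives $x$ and $t$ with $\|x-\bar x\|<\varepsilon$, $0<t<\varepsilon$ and
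$$|y^*(q_f(t,x;v+v')-q_f(t,x;v)-q_f(t,x;v'))|<\varepsilon\qquad(v,v'\in L,\ y^*\in L').$$
Direct the triples $(L,L',\varepsilon)$ in the natural way and pass to a universal subnet. The weak\* limit $Sv\in F^{**}$ of $q_f(t,x;v)$ is additive in $v$, and $\|Sv\|\le\operatorname{Lip}(f)\|v\|$. Hence $S$ is linear.

If $(v,l)\in T(f;\bar x)$, then $\|(q_f(t,x;v)-l)^+\|\to0$ because $f$ is Lipschitz, and so $Sv\le l$. For (i), compose $S$ with a positive projection onto $F$. In case (ii), $Sv$ is a norm limit, so $S$ maps into $F$ and satisfies (1). ∎

**1.3. PROPOSITION.** (i) *A KB-space into which $\ell_1$ Lipschitz embeds contains $\ell_1$.*

(ii) *A Banach lattice of finite cotype into which $\ell_2$ Lipschitz embeds contains $\ell_2$.*

*Proof.* (i) Otherwise the lattice is reflexive [12, Theorem 1.c.5], and a Gâteaux derivative embeds $\ell_1$ linearly into it.

(ii) Suppose first that the lattice $F$ is the closed span of its atoms. The range of the embedding lies in the closed span of countably many of them. They form a boundedly complete basis of that span, which therefore has the Radon–Nikodým property, and we differentiate.

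Otherwise, by [12, Theorem 1.b.14], some band $F_0$ satisfies $L^\infty(\nu)\subset F_0\subset L^1(\nu)$, with continuous inclusions and $\nu$ a nonatomic probability. As $F$ is $q$-concave for some $q<\infty$, the first inclusion is $q$-summing [12, Theorem 1.d.10]. Pietsch's theorem gives a positive functional $\lambda$ on $L^\infty(\nu)$ with $\|h\|_F^q\le\lambda(|h|^q)$. By the Yosida–Hewitt decomposition, $\lambda$ is at most a multiple of $\nu$ on some set of positive measure. The Rademacher functions of this set span $\ell_2$ in $F$, by Khintchine's inequalities in $L^1$ and $L^q$. ∎

We shall twice use the following standard gliding hump statement.

**1.4. LEMMA.** *If a bounded sequence in an $\ell_1$-sum of Banach spaces tends to zero in every component but not in norm, it has a subsequence equivalent to the basis of $\ell_1$.*

## 2. A POSITIVE OPERATOR ON $L^1$

**2.1. PROPOSITION.** *There are a probability space $(\Omega,\mu)$ with $L^1(\mu)$ separable and a positive operator $U:L^1[-1,1]\to L^1(\mu)$ which preserves integrals and has the following properties.*

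(i) *For $\xi\in[-1,1]$ and $\delta>0$, let $Z(\xi,\delta)$ be the set where $U1_{\{t\,:\,|t-\xi|\le\delta\}}>0$. Then $\mu(Z(\xi,\delta))\to0$ as $\delta\to0$.*

(ii) *The convex set $\mathcal M=\{U\varphi\mid\varphi\ge0,\ \int\varphi\le1\}$ is relatively compact for convergence in measure.*

*Proof.* Choose integers $M_k$ inductively so that, with $N_k=2M_k$ and $\eta_k=(\sum_{i\le M_k}1/i)^{-1}$,
$$\eta_k+(2\eta_kN_1\cdots N_{k-1})^{1/2}\le2^{-k}.$$
Put $\rho_k(i)=\eta_kN_k/i$ for $1\le i\le M_k$, and $\rho_k(i)=0$ for $M_k<i\le N_k$. Let $\Omega$ be the product over $k$ of the permutation groups of $\{1,\dots,N_k\}$, with the product $\mu$ of the uniform measures. Set $\gamma_{k,i}(\omega)=\rho_k(\omega_k(i))$. Then
$$\frac1{N_k}\sum_i\gamma_{k,i}=1,\qquad\int\gamma_{k,i}=1,\qquad\mu\{\gamma_{k,i}>t\}\le\frac{\eta_k}{t}\quad(t>0). \tag{2}$$

Divide $[-1,1]$ into $N_1$ equal intervals, divide each of these into $N_2$ equal intervals, and so on. To the interval $I$ of generation $k$ with address $(i_1,\dots,i_k)$ attach $m_I=\gamma_{1,i_1}\cdots\gamma_{k,i_k}$. By (2), the formula $U1_I=|I|m_I$ is consistent and extends to a positive operator preserving integrals.

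We have $\mu\{m_I>0\}=2^{-k}$, and any sufficiently short interval is covered by two intervals of generation $k$. This proves (i).

For (ii) use the metric $d_0(u,v)=\int\min(|u-v|,1)$. Let $\mathcal M_k$ be the convex hull of $0$ and the $m_I$ of generation $k$. These sets are compact and increasing, and their union is dense in $\mathcal M$. So it suffices to show that every $u\in\mathcal M_k$ is within $2^{-k}$ of $\mathcal M_{k-1}$. Write
$$u=\sum_Im_I\sum_i\lambda_{I,i}\gamma_{k,i},$$
where $I$ runs over generation $k-1$ and the $\lambda_{I,i}\ge0$ have sum at most $1$. Put
$$Y_I=\sum_i\min(\lambda_{I,i}\gamma_{k,i},1),\qquad a_I=\int Y_I\le\sum_i\lambda_{I,i}.$$
By (2), $u=\sum m_IY_I$ outside a set of measure at most $\eta_k$.

The summands of $Y_I$ have nonpositive covariances. Indeed, let $\phi,\psi$ be nonincreasing functions on $\{1,\dots,N\}$, let $\pi$ be a uniform permutation, and let $i\ne i'$. With bars denoting means, Chebyshev's sum inequality gives
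$$\mathbb E\,\phi(\pi(i))\psi(\pi(i'))=\frac{N\bar\phi\,\bar\psi-\overline{\phi\psi}}{N-1}\le\bar\phi\,\bar\psi .$$
Consequently
$$\operatorname{Var}Y_I\le\sum_i\int_0^12t\,\mu\{\lambda_{I,i}\gamma_{k,i}>t\}\,dt\le2\eta_k.$$
Since $m_I$ and $Y_I$ are independent, $\|m_I(Y_I-a_I)\|_1\le(2\eta_k)^{1/2}$. The same computation, keeping the factor $\lambda_I=\sum_i\lambda_{I,i}$, gives the sharper bound $(2\eta_k\lambda_I)^{1/2}$. By the Cauchy–Schwarz inequality,
$$d_0\Big(u,\sum a_Im_I\Big)\le\eta_k+\sum_I(2\eta_k\lambda_I)^{1/2}\le2^{-k},$$
and $\sum a_Im_I\in\mathcal M_{k-1}$. ∎

From now on $A_n=2^{2^{n^3}}$ for $n\ge1$. For $s\in\{1,2\}$ and $w\in L^\infty(\mu)$ put
$$[w]_s=\sup_{u\in\mathcal M}\Big(\int|w|^su\Big)^{1/s}.$$
Thus $\int|w|u\le[w]_s\le\|w\|_\infty$ for all $u\in\mathcal M$.

**2.2. PROPOSITION.** *Let $s\in\{1,2\}$, and let $V\subset L^1(\mu)$ be a subspace isomorphic to $\ell_r$, where $1<r\le2$ and $r\ne s$. There is no constant $C$ such that*
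$$\int w|v|\le C\big(A_n^{-1}\|w\|_\infty+2^n[w]_s\big)\|v\|_1 \tag{3}$$
*for all $n$, all $v\in V$ and all nonnegative $w\in L^\infty(\mu)$.*

*Proof.* Suppose that (3) holds. The unit ball of $V$ is weakly compact, hence uniformly integrable.

Fix $n$ and a sequence $(y_k)$ in this ball. We claim that there are nonnegative functions $u,h_k$ of integral at most $1$ such that, along a subsequence,
$$\int\big(|y_k|-C2^nh_k^{1-1/s}u^{1/s}\big)^+\le3C/A_n. \tag{4}$$
For $s=1$ the factor involving $h_k$ is read as $1$.

Let $W$ be the set of $z\in L^1(\mu)$ such that $z\le h^{1-1/s}u^{1/s}$ for some $u\in\mathcal M$ and some $h\ge0$ with $\int h\le1$. This set is convex. Its support function is $[w]_s$ for $w\ge0$ and $+\infty$ otherwise. By the Hahn–Banach theorem and (3),
$$\operatorname{dist}(|y_k|,C2^nW)=\sup_{0\le w\le1}\Big(\int w|y_k|-C2^n[w]_s\Big)\le C/A_n.$$
So (4) holds with $2C/A_n$ on the right and with some $u_k\in\mathcal M$ in place of $u$.

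By 2.1(ii) we may assume that $u_k\to u$ almost everywhere, and then $\int u\le1$. The functions $e_k=h_k^{1-1/s}|u_k-u|^{1/s}$ tend to zero in measure. Replacing $u_k$ by $u$ increases the integral by at most $\int\min(|y_k|,C2^ne_k)$, which tends to zero by uniform integrability. This proves the claim.

Now let $(v_k)$ be a normalized basis of $V$ equivalent to that of $\ell_r$.

*Case $s=2$.* Apply the claim to $(v_k)$ and take $K=A_n$ terms of the subsequence. Each splits as $v_k'+v_k''$, with $|v_k'|\le C2^n(h_ku)^{1/2}$ and $\|v_k''\|_1\le3C/K$. Averaging over signs, we get
$$\mathbb E\Big\|\sum\pm v_k\Big\|_1\le C2^n\int\Big(u\sum h_k\Big)^{1/2}+3C\le C2^nK^{1/2}+3C.$$
The left side is at least a fixed positive multiple of $K^{1/r}$. Since $r<2$, this is impossible for large $n$.

*Case $s=1$.* The sequence $(v_k)$ is weakly null, so $\int v_k^+\to1/2$. By uniform integrability there is $c\in(0,1)$ such that $B_k=\{v_k>c\}$ has measure at least $c$ for large $k$. We may assume that $1_{B_k}\to\beta$ weak\*. Then $0\le\beta\le1$ and $\mu\{\beta\ge c/2\}\ge c/2$.

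Fix $n$ and put $L=2^{n^2}$. The function $\beta^L$ is an iterated weak\* limit of the indicators of the sets $B_{k_1}\cap\dots\cap B_{k_L}$ with $k_1<\dots<k_L$. The ball of $L^\infty(\mu)$ is weak\* metrizable, so there is a sequence $(D_i)$ of such sets with $1_{D_i}\to\beta^L$.

The corresponding sums $v_{k_1}+\dots+v_{k_L}$ have norm at most $C_0L^{1/r}$, with $C_0$ independent of $L$. Dividing them by this number gives vectors $y_i$ of the unit ball with $y_i\ge c_1L^{1/r'}$ on $D_i$, where $c_1=c/C_0$. Apply (4) to $(y_i)$, restrict the integral to $D_i$, and pass to the limit:
$$\frac{3C}{A_n}\ge\int\beta^L\big(c_1L^{1/r'}-C2^nu\big)^+\ge\Big(\frac c2\Big)^L\Big(\frac c2\,c_1L^{1/r'}-C2^n\Big).$$
For large $n$ the last factor exceeds $1$, while $A_n(c/2)^L\to\infty$. This is a contradiction. ∎

## 3. CONSTRUCTION OF THE LATTICES

Fix $1<p\le\infty$ and $s\in\{1,2\}$. For $p=\infty$, an $\ell_p$-sum means a $c_0$-sum.

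Give $Q=[-1,1]^{\mathbb N}$ the product topology. For $j\ge1$ let $\Theta_j$ be the finite set of $\theta\in Q$ with $j\theta_i\in\mathbb Z$ for $i\le j$ and $\theta_i=0$ for $i>j$. A pair $(j,\theta)$ with $\theta\in\Theta_j$ is a *label of level $j$*. It is *active* at $\xi\in Q$ if $\max_{i\le j}|\xi_i-\theta_i|<1/j$.

Let $\psi_j(\xi)=(\psi_{j,\theta}(\xi))_\theta$ be the normalization in $\ell_p(\Theta_j)$ of the vector
$$\Big(\big(1/j-\max_{i\le j}|\xi_i-\theta_i|\big)^+\Big)_{\theta\in\Theta_j}.$$
This vector has an entry at least $1/(2j)$, so $\psi_j$ has a finite Lipschitz constant $L_j$ for the supremum distance on $Q$. Fix positive numbers $\varepsilon_j$, depending only on $p$, such that
$$\varepsilon_1\le1,\qquad\varepsilon_{j+1}\le\varepsilon_j/2,\qquad\sum_jL_j\varepsilon_j\le1/2.$$

Let $(\Gamma_j)_{j\ge1}$ be a partition of $\mathbb N$. Let $G_j$ be a Banach space with a normalized 1-unconditional basis indexed by $\Gamma_j$. We assume for each $j$:

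(L) *$\Gamma_j$ splits into finite sets in such a way that the norm of $G_j$ is equivalent to the sum of the norms of the restrictions to these sets.*

The equivalence constant may depend on $j$. Let $G$ be the $\ell_p$-sum of the $G_j$. The set to be embedded is
$$\mathcal C=\{x\in G\mid\|x|_{\Gamma_j}\|\le\varepsilon_j\text{ for all }j\},$$
which we also regard as a subset of $Q$.

An *index* is a triple $\alpha=(j,\theta,i)$ with $\theta\in\Theta_j$ and $i\in\Gamma_j$. Let $\hat G$ be the $\ell_p$-sum which has one copy of $G_j$ for each label $(j,\theta)$. Let $X$ be the separable Banach lattice of families $g=(g_\alpha)$ in $L^1(\mu)$ with $(\|g_\alpha\|_1)_\alpha\in\hat G$, normed by
$$\|g\|_X=\big\|(\|g_\alpha\|_1)_\alpha\big\|_{\hat G}.$$
We write $P_j$ for the projection of $X$ onto level $j$.

**3.1. DEFINITIONS.** A family $S=(S_\alpha)$ of subsets of $\Omega$ is *coherent* if it is of one of two kinds.

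(a) For one level $j$, $S_\alpha=\Omega$ when $\alpha$ has level $j$, and $S_\alpha=\varnothing$ otherwise.

(b) For some $\xi\in Q$ and $J\ge1$, $S_{(j,\theta,i)}=Z(\xi_i,\varepsilon_J)$ when $j\le J$ and $(j,\theta)$ is active at $\xi$, and $S_\alpha=\varnothing$ otherwise. We then write $S=S(\xi,J)$.

A *weight* is a family $w=(w_\alpha)$ of nonnegative elements of $L^\infty(\mu)$, only finitely many of them nonzero. Put $\langle w,|g|\rangle=\sum_\alpha\int w_\alpha|g_\alpha|$ and
$$\|w\|_*=\big\|(\|w_\alpha\|_\infty)_\alpha\big\|_{\hat G^*},\qquad\|w\|_S=\big\|([w_\alpha1_{S_\alpha}]_s)_\alpha\big\|_{\hat G^*},\qquad\|w\|_\circ=\sup_{S\text{ coherent}}\|w\|_S.$$
Note that $\|g\|_X=\sup\{\langle w,|g|\rangle\mid\|w\|_*\le1\}$. Finally define
$$\|g\|_{(n)}=\sup\{\langle w,|g|\rangle\mid\|w\|_*\le A_n,\ \|w\|_\circ\le2^{-n}\},$$
$$\|g\|_F=\|g\|_X+\sum_{n\ge1}\|g\|_{(n)},\qquad F=\{g\in X\mid\|g\|_F<\infty\}.$$

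Each $2^{-n}\|\cdot\|_X+\|\cdot\|_{(n)}$ is an equivalent lattice norm on $X$, and $F$ is the diagonal of the $\ell_1$-sum of these renormings. Hence $F$ is a separable Banach lattice.

**3.2. PROPOSITION.** *There is a mapping $f:\mathcal C\to F$ with $f(0)=0$ and*
$$\tfrac12\|x-y\|\le\|f(x)-f(y)\|_F\le7\|x-y\|.$$

*Proof.* Put $\kappa(t)=U1_{[0,t]}$ for $t\ge0$ and $\kappa(t)=-U1_{[t,0]}$ for $t<0$. For $t\le t'$, the function $\kappa(t')-\kappa(t)=U1_{[t,t']}$ has norm $t'-t$ and belongs to $(t'-t)\mathcal M$. Define
$$f(x)_{(j,\theta,i)}=\psi_{j,\theta}(x)\,\kappa(x_i).$$
Let $d=\|x-y\|>0$ and write $f(x)-f(y)=g'+g''$, where
$$g'_{(j,\theta,i)}=\psi_{j,\theta}(x)(\kappa(x_i)-\kappa(y_i)),\qquad g''_{(j,\theta,i)}=(\psi_{j,\theta}(x)-\psi_{j,\theta}(y))\kappa(y_i).$$
Then $\|P_jg'\|_X=\|(x-y)|_{\Gamma_j}\|$ and $\|P_jg''\|_X\le L_j\varepsilon_jd$. Hence $\|g'\|_X=d$ and
$$d/2\le\|f(x)-f(y)\|_X\le3d/2.$$

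Suppose that $S$ is coherent, and that each $|g_\alpha|$ belongs to $\|g_\alpha\|_1\mathcal M$ and vanishes off $S_\alpha$. Then, for every weight $w$,
$$\langle w,|g|\rangle\le\sum_\alpha[w_\alpha1_{S_\alpha}]_s\|g_\alpha\|_1\le\|w\|_\circ\|g\|_X. \tag{5}$$
This applies to every $P_jg'$ and every $P_jg''$, with $S$ of kind (a).

Let $J\ge0$ be the number of levels $j$ with $\varepsilon_j\ge d$. If $J\ge1$, then $|x_i-y_i|\le\varepsilon_J$ for all $i$. So (5) also applies to $\sum_{j\le J}P_jg'$, with $S=S(x,J)$. This vector and $P_{J+1}g'$ each have norm at most $d$ in $X$, and
$$\sum_{j\ge J+2}\|P_jg'\|_X\le\sum_{j\ge J+2}2\varepsilon_j\le2\varepsilon_{J+1}<2d.$$
Adding these estimates gives $\langle w,|f(x)-f(y)|\rangle\le5d\|w\|_\circ$. Therefore $\|f(x)-f(y)\|_{(n)}\le5\cdot2^{-n}d$. Summing over $n$ gives the upper estimate, and taking $y=0$ shows that $f(x)\in F$. ∎

**3.3. PROPOSITION.** *Let $s=2$ and $\max(p,2)\le q<\infty$. If every $G_j$ is $q$-concave with constant $1$, so is $F$.*

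*Proof.* The space $\hat G$ is $q$-concave, so $\hat G^*$ is $q'$-convex, both with constant $1$. Since $q'\le2$, the norms $\|\cdot\|_\infty$ and $[\,\cdot\,]_2$ are $q'$-convex with constant $1$. Hence so are $\|\cdot\|_*$ and $\|\cdot\|_\circ$.

Let finitely many weights $w^l$ satisfy the two constraints defining $\|\cdot\|_{(n)}$. Let $b_l\ge0$ with $\sum b_l^{q'}=1$. Then $w=(\sum(b_lw^l)^{q'})^{1/q'}$ satisfies the same constraints, and Hölder's inequality gives
$$\sum b_l\langle w^l,|g^l|\rangle\le\Big\langle w,\Big(\sum|g^l|^q\Big)^{1/q}\Big\rangle\le\Big\|\Big(\sum|g^l|^q\Big)^{1/q}\Big\|_{(n)}.$$
So $\|\cdot\|_{(n)}$ is $q$-concave with constant $1$. The same argument applies to $\|\cdot\|_X$, and Minkowski's inequality passes the property to the sum. ∎

The next lemma is the thinness property. A label of high level locates $\xi$ so precisely that the sets $Z(\xi_i,\cdot)$ can be deleted from the earlier levels at almost no cost.

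**3.4. LEMMA.** *Let $(g^k)$ be unit vectors of $X$ with $P_jg^k\to0$ for every $j$. For every $\tau>0$ there are a vector $g$ in their linear span and a weight $w$ such that*
$$\|g\|_X\le2,\qquad\|w\|_*\le1,\qquad\|w\|_\circ\le\tau,\qquad\langle w,|g|\rangle\ge1/4.$$

*Proof.* Fix $\eta>0$ and an integer $K$ with $\eta+1/K\le\tau^{p'}$. After passing to a subsequence, there are successive finite intervals of levels $I_1<I_2<\cdots$ such that the restrictions $\bar g^k$ of $g^k$ to $I_k$ satisfy $\sum\|g^k-\bar g^k\|_X\le1/4$. Choose weights $w^k$ supported on the levels in $I_k$, with $\|w^k\|_*\le1$ and $\langle w^k,|\bar g^k|\rangle>1/2$.

Let $m_k(j,\theta)$ be the $p'$-th power of the norm $\|\cdot\|_*$ of the restriction of $w^k$ to the label $(j,\theta)$. These numbers have sum at most $1$. Put
$$\sigma_k=\sum_{(j,\theta)}m_k(j,\theta)\,\delta_\theta,\qquad h_k(\xi)=\sum_{(j,\theta)\text{ active at }\xi}m_k(j,\theta),$$
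where $\delta_\theta$ is the Dirac measure on $Q$. Then
$$\|w^k\|_{S(\xi,J)}^{p'}\le h_k(\xi). \tag{6}$$
We may assume that $\sigma_k$ converges weak\* to a measure $\sigma$ on the compact metrizable space $Q$. Let $D$ be the finite, possibly empty, set of points of $\sigma$-mass at least $\eta$.

We claim that, for every open set $O\supset D$,
$$h_k<\eta\ \text{ on }Q\setminus O\quad\text{for all large }k. \tag{7}$$
Otherwise, along a subsequence, there are points $\xi^k\to\xi\notin O$ with $h_k(\xi^k)\ge\eta$. Let $N$ be a closed neighbourhood of $\xi$. Since $\min I_k\to\infty$, for large $k$ every label $(j,\theta)$ with $j\in I_k$ which is active at $\xi^k$ has $\theta\in N$. Hence $\sigma(N)\ge\limsup\sigma_k(N)\ge\eta$. It follows that $\xi\in D$, a contradiction.

Define $\tilde w^k$ by setting each $w^k_{(j,\theta,i)}$ equal to zero on $\bigcup_{\zeta\in D}Z(\zeta_i,2r_k)$. By 2.1(i) we can take $r_k>0$ so small that $\langle\tilde w^k,|\bar g^k|\rangle>1/2$ still holds. Let $O_k$ be the set of $\xi\in Q$ for which some $\zeta\in D$ satisfies $|\xi_i-\zeta_i|<r_k$ for all the finitely many $i$ that occur in $w^k$. This is an open set containing $D$.

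By (7) we can choose a set $\Lambda$ of $K$ integers such that, whenever $k<k'$ belong to $\Lambda$,
$$h_{k'}<\eta\ \text{ off }O_k\qquad\text{and}\qquad\varepsilon_{\min I_{k'}}\le r_k. \tag{8}$$

We show that for every coherent $S$, at most one $k\in\Lambda$ satisfies $\|\tilde w^k\|_S^{p'}\ge\eta$. This is clear for kind (a). Let $S=S(\xi,J)$, and suppose that $k'\in\Lambda$ satisfies the inequality. Then $J\ge\min I_{k'}$, and $h_{k'}(\xi)\ge\eta$ by (6). For $k<k'$ in $\Lambda$, (8) gives $\xi\in O_k$ and $\varepsilon_J\le r_k$. So there is $\zeta\in D$ with
$$Z(\xi_i,\varepsilon_J)\subset Z(\zeta_i,2r_k),$$
up to null sets, for every $i$ occurring in $w^k$. Hence $\|\tilde w^k\|_S=0$, which proves the assertion.

Put
$$w=K^{-1/p'}\sum_{k\in\Lambda}\tilde w^k,\qquad g=K^{-1/p}\sum_{k\in\Lambda}g^k,\qquad\bar g=K^{-1/p}\sum_{k\in\Lambda}\bar g^k.$$
The $\tilde w^k$ are supported on disjoint sets of levels. Hence $\|w\|_*\le1$ and $\|w\|_\circ^{p'}\le\eta+1/K$. Moreover $\|\bar g\|_X\le1$, $\|g-\bar g\|_X\le1/4$ and $\langle w,|\bar g|\rangle>1/2$. The four required inequalities follow. ∎

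**3.5. PROPOSITION.** *Every infinite-dimensional closed subspace of $F$ contains $\ell_1$ or $\ell_s$.*

*Proof.* Suppose that such a subspace $Y$ contains neither. The norms of $F$ and $X$ are equivalent on $Y$. Otherwise some sequence of unit vectors of $Y$ would tend to zero in $X$, and Lemma 1.4, applied in the $\ell_1$-sum defining $F$, would put $\ell_1$ in $Y$. By the definition of $\|\cdot\|_{(n)}$, there is therefore a constant $C$ with
$$\langle w,|g|\rangle\le C\big(A_n^{-1}\|w\|_*+2^n\|w\|_\circ\big)\|g\|_X \tag{9}$$
for all $g\in Y$, all weights $w$ and all $n$.

Each mapping $g\mapsto g_\alpha$ is strictly singular on $Y$. Suppose it were an isomorphism on an infinite-dimensional closed subspace. By Aldous' theorem [2], every infinite-dimensional closed subspace of $L^1$ contains $\ell_r$ for some $1\le r\le2$. The image would thus have a subspace $V$ isomorphic to $\ell_r$, with $r\ne1$ and $r\ne s$. For a weight whose only nonzero entry is $w_\alpha$, we have $\|w\|_*=\|w_\alpha\|_\infty$ and $\|w\|_\circ=[w_\alpha]_s$. So (9) would give (3) on $V$, contrary to Proposition 2.2.

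Finite sums of strictly singular operators are strictly singular. Hence there are $g^k\in Y$ with $\|g^k\|_X=1$ and $\|g^k_\alpha\|_1\to0$ for every $\alpha$. By (L), $P_jX$ is isomorphic to an $\ell_1$-sum whose components each involve finitely many indices. If $P_jg^k$ did not tend to zero, Lemma 1.4 would give a subsequence of $(P_jg^k)$, and hence of $(g^k)$, equivalent to the basis of $\ell_1$. Thus $P_jg^k\to0$ for every $j$.

Lemma 3.4 and (9) now give $1/4\le2C(A_n^{-1}+2^n\tau)$ for all $n$ and all $\tau>0$, which is impossible. ∎

## 4. EMBEDDINGS OF $\ell_p$ AND OF COMPACT SPACES

It remains to place the unit ball $B$ of $\ell_p$ inside a set $\mathcal C$. Let $H$ be the $\ell_1$-sum of the spaces $\ell_p^N$, $N\ge1$.

**4.1. LEMMA.** *Let $1<p<\infty$. There is a Lipschitz embedding $\Phi=(\Phi_m)_{m\ge0}$ of $B$ into $\ell_p(H)$ with $\Phi(0)=0$ and $\|\Phi_m(x)\|^p\le2^{1-m}$ for all $x$ and $m$.*

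*Proof.* Let $\chi$ be a smooth nondecreasing function, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Put $\chi_m(t)=\chi(2^mt)$ and $\phi_m=\chi_m-\chi_{m-1}$. Then $\phi_m\ge0$ vanishes outside $(2^{-m-1},2^{1-m})$, and $\sum_{m\ge0}\phi_m=1$ on $(0,1]$.

For $x\in B$ put $t_n=\sum_{k\ge n}|x_k|^p$ and
$$R_m(x)=(\phi_m(t_n)x_n)_n,\qquad\lambda_{m,N}(x)=\chi_{m+1}(t_N)-\chi_{m+1}(t_{N+1}),$$
$$\Phi_m(x)=(\lambda_{m,N}(x)R_m(x))_{N\ge1}.$$
The $\lambda_{m,N}$ are nonnegative, and their sum over $N$ is at most $1$. If $\phi_m(t_n)\ne0$, then $\chi_{m+1}(t_N)=1$ for all $N\le n$. In that case $\lambda_{m,N}=0$ for $N<n$, and $\sum_N\lambda_{m,N}=1$. So the $N$-th entry of $\Phi_m(x)$ belongs to $\ell_p^N$, and the entries add up to $R_m(x)$.

Let $I_m=\{n\mid t_n\le2^{1-m}\}$, which is a final segment of $\mathbb N$. Then
$$\|\Phi_m(x)\|^p=\|R_m(x)\|^p\le\sum_{n\in I_m}|x_n|^p\le2^{1-m}.$$

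*Lower estimate.* We have $x=\sum_mR_m(x)$ coordinatewise, with at most two nonzero terms in each coordinate. Therefore
$$\|x-y\|^p\le4^{p-1}\sum_m\|R_m(x)-R_m(y)\|^p\le4^{p-1}\|\Phi(x)-\Phi(y)\|^p.$$

*Upper estimate.* Each coordinate of $\Phi$ is continuous, so it suffices to treat finitely supported vectors. On a finite-dimensional coordinate subspace every $\Phi_m$ is $C^1$. Let a dot denote the derivative at $x\in B$ in a direction $h$ of this subspace, and let $C$ denote constants depending only on $p$ and $\chi$.

Put $a_m=p\sum_{k\in I_m}|x_k|^{p-1}|h_k|$. On $I_m$, the supremum norm and the total variation of $(\dot t_n)_n$ are at most $a_m$. The sequences $(\phi_m'(t_n))_n$ and $(\chi_{m+1}'(t_n))_n$ vanish off $I_m$. Since $(t_n)$ is monotone, their supremum norms and total variations are at most $C2^m$. Hence $\sum_N|\dot\lambda_{m,N}|$, which is the total variation of $(\chi_{m+1}'(t_N)\dot t_N)_N$, is at most $C2^ma_m$. It follows that
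$$\|\dot\Phi_m\|\le\|\dot R_m\|+\|R_m\|\sum_N|\dot\lambda_{m,N}|\le\|(\phi_m(t_n)h_n)_n\|+C2^{m/p'}a_m.$$

As a sequence in $m$, the first term on the right has $\ell_p$-norm at most $\|h\|$. For the second, let $b_l$ be the norm of the restriction of $h$ to $I_l\setminus I_{l+1}$. The vector $x$ vanishes on $\bigcap_lI_l$, so Hölder's inequality gives
$$2^{m/p'}a_m\le C\sum_{l\ge m}2^{-(l-m)/p'}b_l.$$
By Young's inequality this sequence has $\ell_p$-norm at most $C\|h\|$. Thus $\sum_m\|\dot\Phi_m\|^p\le C\|h\|^p$, and integration along segments finishes the proof. ∎

**4.2. THEOREM.** *Let $1<p<\infty$.*

(i) *The space $\ell_p$ Lipschitz embeds into a separable Banach lattice in which every infinite-dimensional closed subspace contains $\ell_1$. This lattice is a KB-space and does not contain $\ell_p$.*

(ii) *The space $\ell_p$ Lipschitz embeds into a separable $\max(p,2)$-concave Banach lattice in which every infinite-dimensional closed subspace contains $\ell_1$ or $\ell_2$. If $p\ne2$, this lattice does not contain $\ell_p$.*

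*Proof.* Choose integers $0=m_1<m_2<\cdots$ with $2^{(2-m_j)/p}\le\varepsilon_j$ for $j\ge2$. Let $G_j$ be the $\ell_p$-sum of the copies of $H$ numbered $m_j\le m<m_{j+1}$. Each $G_j$ satisfies (L) and is $\max(p,2)$-concave with constant $1$. By Lemma 4.1, $(\varepsilon_1/4)\Phi$ maps $B$ into $\mathcal C$.

Construct $F$ with $s=1$ for (i) and with $s=2$ for (ii). Proposition 3.2 gives a mapping $f_0:B\to F$ which satisfies (1) for some $a,b>0$, with $f_0(0)=0$. Define $f:\ell_p\to\mathbb R\oplus_1F$ by
$$f(\lambda x)=(\lambda,\lambda f_0(x))\qquad(\lambda\ge0,\ \|x\|=1).$$
Let $\lambda\ge\nu\ge0$, let $x,y$ be unit vectors, and put $\Delta=\lambda-\nu+\nu\|x-y\|$. Then $\|\lambda x-\nu y\|\le\Delta\le3\|\lambda x-\nu y\|$. The norm $d$ of
$$f(\lambda x)-f(\nu y)=\big(\lambda-\nu,\ (\lambda-\nu)f_0(x)+\nu(f_0(x)-f_0(y))\big)$$
satisfies
$$d\le(1+b)\Delta,\qquad\lambda-\nu\le d,\qquad a\nu\|x-y\|\le(1+b)d.$$
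Hence $f$ is a Lipschitz embedding.

The properties given by Propositions 3.3 and 3.5 pass from $F$ to $\mathbb R\oplus_1F$. The remaining assertions hold because neither $c_0$ nor $\ell_p$ contains $\ell_1$, and $\ell_p$ does not contain $\ell_2$ when $p\ne2$. ∎

Together with Proposition 1.3, this settles the question for the spaces $\ell_p$.

**4.3. COROLLARY.** *Let $1\le p<\infty$.*

(i) *Every KB-space into which $\ell_p$ Lipschitz embeds contains $\ell_p$ if and only if $p=1$.*

(ii) *Every Banach lattice of finite cotype into which $\ell_p$ Lipschitz embeds contains $\ell_p$ if and only if $p\in\{1,2\}$.*

**4.4. COROLLARY.** *Let $f$ be the embedding of* 4.2(i), *or that of* 4.2(ii) *with $p\ne2$. Then $\partial f(x)\ne\varnothing$ for every $x$. However, every bounded operator from $\ell_p$ into the lattice is strictly singular, and $f$ is strictly compactly lipschitzian at no point.*

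*Proof.* Every infinite-dimensional closed subspace of $\ell_p$ contains $\ell_p$, which gives strict singularity. The other two assertions follow from Proposition 1.2. ∎

*Remarks.* (1) Corollary 4.4 concerns all bounded operators. So no other definition of a generalized derivative with values in $L(E,F)$ can restore the conclusion of 1.2(ii) for these mappings.

(2) The cotype in 4.2(ii) cannot be lowered. By [8], $\ell_p$ embeds linearly into the bidual of the lattice, and the bidual has the same cotype.

The case $p=\infty$ of Section 3 gives a universal lattice for compact spaces.

**4.5. THEOREM.** *There is a separable Banach lattice, all of whose infinite-dimensional closed subspaces contain $\ell_1$, into which every compact metric space Lipschitz embeds with distortion at most an absolute constant.*

*Proof.* Take $p=\infty$ and $s=1$, and let each $G_j$ be the $\ell_1$-sum of the spaces $\ell_\infty^N$, $N\ge1$. By Aharoni's theorem [1], every separable metric space embeds into $c_0$ with distortion at most an absolute constant. So it suffices to treat a compact set $K\subset c_0$, scaled to lie in the ball of radius $\varepsilon_1$.

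The coordinates tend to zero uniformly on $K$. We can therefore cut $\mathbb N$ into finite intervals such that the coordinates in the $j$-th interval are bounded by $\varepsilon_j$ on $K$. Sending the $j$-th interval to the summand of $G_j$ of the same dimension embeds $K$ isometrically into $\mathcal C$. Now apply Propositions 3.2 and 3.5. ∎

*Remark.* Cheeger and Kleiner [6] proved that balls of the Heisenberg group do not Lipschitz embed into $L^1$. Theorem 4.5 shows that this does not extend to all KB-spaces.
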